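# How Many Leaves Does a Tree Kernel Need to Guarantee a Large Common Subtree?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bifoliate tree kernel compares unordered trees by counting their subtrees with q nodes and at most two leaves. We ask how much is gained by using every q and allowing k leaves. If all these counts agree for two n-node trees, how large a subtree must the trees share? First, for every fixed k, we construct binary trees with equal counts whose largest common subtree has (log n)^{2+o(1)} nodes at most. Next, we consider *level-regular* trees, in which nodes of equal depth have equally many children. For them, Θ(log n) leaves are necessary and sufficient to guarantee a common subtree of polynomial size, and (log n)^{Θ(1/ε)} leaves are necessary and sufficient to guarantee n^{1−ε} nodes. These lower bounds hold for complete binary trees over four letters. Finally, without level-regularity, even n^{Ω(1)} leaves do not guarantee n^{1−o(1)} nodes.

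## 1 Introduction

A *tree kernel* measures the similarity of two rooted labeled trees by counting the small patterns that occur in both. For ordered trees, all common subtrees can be counted in quadratic time [6]. For *unordered* trees this is #P-complete [7], so the patterns have to be restricted. The subpath kernel counts subtrees with one leaf [8]. Kuboyama, Hirata and Aoki-Kinoshita [9] count *bifoliate q-grams*, the subtrees with q nodes and at most two leaves, and leave the choice of q to future work.

Two improvements suggest themselves: combining all values of q, and raising the number of leaves from 2 to k. We study the limit of both. If two trees have the same counts for all q, then no kernel built from these counts separates them, whatever its weights and running time. We determine how dissimilar such trees can be, as measured by their *largest common subtree*.

The closest earlier work asks only whether trees with equal statistics are isomorphic, in related sampling models. Clifton et al. [4] show that rooted binary trees with n leaves are not determined by the set of their leaf-induced subtrees with about n/2 leaves, or by the multiset of those with Ω(log n) leaves. Adapting their construction, Lin [10, Proposition B.2] gives non-isomorphic trees in which the lengths spanned by the first Ω(√n) random leaves have the same joint law. These results do not bound the size of a common subtree. Böker [2] relates tree homomorphism densities to a fractional distance between graphs, with no restriction on leaves. We know of no earlier result on the question studied here.

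Our contributions are the following, for n-node trees that agree on all subtrees with at most k leaves.

1. For fixed k, two binary trees may share only O(log² n · (log log n)^{2k}) nodes. They always share a path of log n nodes, so this is nearly the worst possible.
2. For fixed j ≥ 0 and k = o(log^{j+1} n), two complete binary trees may share only n^{2j/(2j+1)+o(1)} nodes.
3. For fixed j ≥ 0 and k = ω(log^j n), two level-regular trees always share n^{j/(j+1)−o(1)} nodes. With (2), the guarantee jumps from n^{o(1)} to n^{1/2−o(1)} at k = Θ(log n).
4. Statement (3) fails for general trees. Unlabeled trees of depth two may share only O(k^{10} n^{6/7}) nodes.

Several ingredients come from elsewhere. Hiding a coset of a code from few coordinates is the idea of secret sharing [13]. The samples in Section 5 are a finite form of iterated prediction processes [5], and the random matchings there are bicausal couplings [1]. The bound on the information in one further sample is used as in correlation rounding [12]. Section 6 uses polynomials with small coefficients and a multiple root at 1 [3], and the duality between moment matching and polynomial approximation [14].

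Section 2 defines the profiles. Sections 3 to 6 prove (1) to (4) in this order, and Section 7 lists the remaining gaps.

## 2 k-Foliate Profiles

A *tree* is rooted, unordered and labeled. It is *binary* if every node has at most two children, and a *branch* is a node with at least two children. Logarithms have base 2.

An *embedding* of P into T is an injective map that preserves labels and the parent-child relation. The root of P may be mapped to any node.

**Definition 1.** A *k-foliate q-gram* is a tree with q nodes and at most k leaves. We write T ≡_k T′ if, for all q, every k-foliate q-gram has equally many embeddings into T and T′.

Dividing by the number of automorphisms turns embeddings into copies. Hence T ≡_2 T′ says that the bifoliate q-gram profiles of [9] agree for all q. Already T ≡_1 T′ implies that the trees have equally many nodes at every depth.

**Definition 2.** A *common subtree* of T and T′ is a tree together with an embedding into each. The largest number of nodes of a common subtree is denoted by mcs(T,T′). A common subtree is *aligned* if the two images of its root have the same depth.

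*Example 1.* Let T = r(c(a,a), c(b,b)) and T′ = r(c(a,b), c(a,b)). Then T ≡_1 T′ and mcs(T,T′) = 5. The bifoliate 3-gram c(a,b) separates the two trees.

Let hom(P,T) count the maps, injective or not, that send root to root and preserve labels and the parent-child relation. The next proposition is the usual inversion argument [11].

**Proposition 1.** *T ≡_k T′ if and only if hom(P,T) = hom(P,T′) for all P with at most k leaves.*

*Proof.* Let emb(P) count all embeddings into a given tree, and let inj(P) count those sending root to root. Let aP be P with a new root labeled a; it has as many leaves as P. Then emb(P) = inj(P) + Σ_a emb(aP). Since the depth is finite, either family of counts determines the other.

Moreover, hom(P,·) is the sum of inj over the quotient trees of P. A proper quotient has fewer nodes than P and no more leaves. This triangular system can be inverted. □

**Proposition 2.** *For every D ≥ 1 there is a binary word r_0⋯r_D, called a ruler, with the following property. If T and T′ are binary trees of depth at most D, and each label at depth t includes the bit r_t, then every common subtree with more than D nodes is aligned.*

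*Proof.* Let w = ⌈log(D+1)⌉, and take a prefix of a de Bruijn word of order w. Its factors of length w are distinct. A binary tree with more than D ≥ 2^{w−1} nodes has a path of w nodes starting at its root. The labels on this path determine the depth of the root's image. □

## 3 A Fixed Number of Leaves

In this section we build trees that almost never branch at the same depth, although no pattern with k leaves can notice this.

A *fork* of height σ with parameter z ∈ {0,…,σ−1} is a path of z edges that splits into two paths of σ−z edges. Their ends are the *exits* 0 and 1. Given k and h ≥ 2, put

κ = 2k, B_2 = h, s_2 = ⌈log B_2⌉, B_1 = κs_2, s_1 = ⌈log B_1⌉, B_0 = κs_1.

For i = 1,2, let F_i be the field with 2^{s_i} elements, and fix distinct points a_1,…,a_{B_i} in it. We number the elements of F_i so that they can serve as parameters of forks of height 2^{s_i}.

For words e^1 ∈ F_1^{B_1} and e^2 ∈ F_2^{B_2}, the tree T(e^1,e^2) consists of three *zones*.

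- Zone 0 is a complete binary tree of depth B_0, whose leaves are its exits.
- For i = 1,2, a copy of zone i hangs at every exit of every copy of zone i−1. It has B_i layers of forks of height 2^{s_i}, with a fork of the next layer at each exit of a fork.

Within its copy, an exit of zone i−1 is addressed by κs_i bits. We read them as the coefficients of a polynomial f over F_i of degree less than κ. In the copy of zone i hanging there, all forks of layer b have parameter f(a_b) + e^i_b. The nodes are labeled by a ruler.

**Theorem 1.** *For every fixed k there are arbitrarily large n-node binary trees T ≡_k T′ over two letters with*

mcs(T,T′) = O(log² n · (log log n)^{2k}).

*Conversely, all n-node binary trees with T ≡_1 T′ satisfy mcs(T,T′) ≥ log(n+1).*

*Proof.* The converse holds because a longest downward path of T also occurs in T′.

Let T = T(0,0) and T′ = T(e^1,e^2), where e^i_b = a_b^κ. First, we prove T ≡_k T′.

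Let c be a polynomial over F_i of degree less than κ. Adding the bits of c to all exit addresses is an automorphism of each copy of zone i−1, because the forks in one layer of a copy have equal parameters. Hence adding the word (c(a_b))_b to e^i does not change the isomorphism type of the tree.

Let P have at most k leaves. Consider a layer occupying the depths from t to t+σ, and suppose that P has no leaf or branch at a depth in [t,t+σ). Then P crosses this layer in disjoint paths. Each path can be mapped through a fork in exactly one way for each exit, whatever the parameter. So hom(P,·) does not depend on the symbol e^i_b of this layer.

Since P has at most 2k−1 leaves and branches in total, fewer than κ layers matter. By interpolation, there are words c^1 and c^2 of polynomial values as above that agree with e^1 and e^2 on these layers. Therefore

hom(P,T) = hom(P,T(c^1,c^2)) = hom(P,T′),

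and Proposition 1 applies.

Next, consider a downward path in an aligned common subtree. Inside zone i ≥ 1, its two images lie below fixed polynomials f and f′. A branch in layer b requires f(a_b) = f′(a_b) + a_b^κ, which holds for at most κ values of b. So the path contains at most B_0 + 2κ branches, and the common subtree has at most

2^{B_0+2κ} ≤ (16k⌈log h⌉)^{2k}

leaves. The depth of the trees is O(h²) for fixed k, and n ≥ 2^h. Proposition 2 covers the common subtrees that are not aligned. □

## 4 Complete Binary Trees

We now let k grow and keep the shape of the trees complete. Nodes are identified with binary strings. An automorphism of a complete binary tree preserves the position of the first difference between two leaves.

**Definition 3.** An *(L,s,α)-system* is a family of bijections π_z of {0,1}^L, indexed by z ∈ {0,1}^s, with the following property. For all z ≠ z′ and every automorphism g of the complete binary tree of depth L, the equation π_z(x) = π_{z′}(g(x)) has at most 2^α solutions x.

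**Proposition 3.** *For every ℓ ≥ 1 there are a (4^ℓ, ℓ, 2^ℓ)-system and a (2ℓ, ℓ², ℓ + log ℓ)-system.*

*Proof.* For the first system, read z as an integer below 2^ℓ, and let π_z rotate x to the left by z places. Suppose that two solutions first differ at a position t > 2^ℓ. Their images under g also first differ at t. So their values first differ at t−z, and also at t−z′, a contradiction. Thus a solution is determined by its first 2^ℓ bits.

For the second system, split x into two elements v and u, in this order, of the field with 2^ℓ elements. Let z list the coefficients of f_z(u) = z_1u + ⋯ + z_ℓu^ℓ, and put π_z(v,u) = (v + f_z(u), u). The first half v′ of g(v,u) depends only on v. A solution satisfies f_z(u) − f_{z′}(u) = v′ − v, which leaves at most ℓ values of u for each v. □

**Proposition 4.** *Let B ≥ 2s, M ≥ 2 and κ = ⌊B/(2s)⌋. Consider words of B symbols from {0,1}^s. There are a GF(2)-linear map C from {0,1}^{2B} to such words, and words e_1,…,e_M, such that:*

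*(i) the restriction of C to any κ positions is onto;*

*(ii) for i ≠ i′ and all w, w′, the words C(w)+e_i and C(w′)+e_{i′} agree in at most (3B + log M)/s positions.*

*Proof.* A random linear map fails to be onto on κ given positions with probability below 2^{κs−2B} ≤ 2^{−3B/2}. There are at most 2^B sets of positions, so (i) can be met.

Choose the e_i one at a time. A random word agrees in at least a positions with some C(w)+e_{i′}, where i′ < i, with probability at most M·2^{2B}·2^B·2^{−sa}. This is below 1 when a > (3B + log M)/s. □

A *stage* of height G, built on an (L,s,α)-system, is a complete binary tree of depth G divided as follows. Put B = ⌊G/(L+2)⌋. The first G−BL bits form the *seed*, whose length lies between 2B and 2B+L+1. They are followed by B *blocks* of L bits. A leaf (w,x^1,…,x^B) is called an *exit*.

Take C and e_1,…,e_M from Proposition 4, with C reading the first 2B bits of w. When the stage is *run with* the word e, block b has the *output*

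y^b = π_{z_b}(x^b), where z = C(w) + e.

The output of an exit is y = y^1⋯y^B. We put

E = B(α+2) + (3B + log M)L/s + 3L + 1.

A *random map* of a tree P sends root to root, and sends every other node independently to a uniform child of the image of its parent.

**Proposition 5.** *(a) Run two copies of a stage with e_i and e_{i′}, where i ≠ i′. Let g be an isomorphism between the underlying trees, and let u be a node of the first. At most 2^{E−2L} descendants of u at the end of block b have the same output as their g-image in every block b′ ≤ b that does not end above u.*

*(b) Let P have at most κ leaves and depth at most G. Under a random map of P into a stage, the joint law of the outputs of all completed blocks does not depend on e.*

*Proof.* (a) There are at most 2^{2B+L+1} seeds w. Each determines the seed w′ of the image, and hence z and z′. Given the preceding bits, g acts on the next block as an automorphism. This leaves at most 2^α choices for a block with z_b ≠ z′_b, at most 2^L for any other block, and one for a block that ends above u. Now apply Proposition 4(ii).

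(b) Let J be the set of blocks that contain the children of some branch of P. Then |J| < κ. Given e and e′, choose w_0 such that C(w_0) = e − e′ on J. Adding w_0 to all seeds preserves the law of the random map. After this translation, running with e′ gives the same symbols z_b, for b ∈ J, as running with e gave before.

Conditionally on the seeds, different blocks use independent bits. In a block outside J, the paths of P use independent uniform strings x^b. Their outputs are then independent and uniform, whatever the symbols z_b. □

**Theorem 2.** *For every integer j ≥ 0 and every ε > 0 there is c > 0 such that the following holds for all large h. There are complete binary trees T, T′ of depth h over four letters, with n = 2^{h+1}−1 nodes, such that T ≡_k T′ for all k ≤ ch^{j+1} and*

mcs(T,T′) ≤ n^{2j/(2j+1)+ε}.

*Proof.* Let H = h/(2j+1). We use j+1 stages, numbered from the bottom.

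- Stages i = 1,…,j have height h_i = ⌊2H⌋ and use the second system of Proposition 3. Stage i has one word e_y for each output y of stage i+1, so log M ≤ h_{i+1} ≤ h_i.
- Stage j+1 has the remaining height h_{j+1} = H + O(1), uses the first system, and has M = 2.

Write E_i for the value of E in stage i. For fixed ℓ and h → ∞,

E_i/h_i ≤ (ℓ + log ℓ + 2)/(2ℓ) + 3/ℓ² + 2/ℓ + o(1) for i ≤ j,

E_{j+1}/h_{j+1} ≤ (2^ℓ+2)/4^ℓ + 3/ℓ + o(1).

We can therefore fix ℓ so that, for all large h and all i,

h_i − E_i ≥ (1 − ε/2)H. (1)

Each label consists of a ruler bit and a *data bit*. Let U_1(e) be stage 1 run with e, in which the L levels of block b+1 carry the L bits of y^b as data bits. All other data bits are 0. Let U_{i+1}(e) be stage i+1 run with e, in which each exit with output y is identified with the root of a copy of U_i(e_y). Finally, let T = U_{j+1}(e_1) and T′ = U_{j+1}(e_2).

First, we prove the equivalence. Let κ = Ω(h) be the least of the values ⌊B/(2s)⌋ of the stages. We claim that hom(P,U_i(e)) does not depend on e when P has at most κ^i leaves. If P is not deeper than U_i(e), this count is 2^{|P|−1} times the probability that a random map preserves labels. So Proposition 5(b) gives the case i = 1.

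Let P have at most κ^{i+1} leaves. Call a node of P at depth h_{i+1} *heavy* if it has more than κ^i leaves below it. There are fewer than κ heavy nodes. By induction, the part of P below any other node of that depth is mapped correctly with a probability that does not depend on the output there. Hence only the joint law of the outputs at the heavy nodes matters. Proposition 5(b), applied to the subtree spanned by the root and the heavy nodes, proves the claim. Thus T ≡_k T′ for k = κ^{j+1}.

Next, we bound the common subtrees. Let H_i = h_1 + ⋯ + h_i. Let m_i be the largest size of an aligned common subtree rooted in stage i, for two trees U_i run with words of different indices. Within the stage, the correspondence between the two images extends to an isomorphism g of the underlying trees.

In stage 1, a node of the common subtree in block b certifies equal outputs for all blocks up to b−2 that do not end above the root of the subtree. By Proposition 5(a), each level contributes at most 2^{E_1} nodes, so m_1 ≤ (h+1)2^{E_1}.

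In stage i+1, at most 2^{E_{i+1}} exits have the same output as their image. Every other exit contributes at most m_i nodes. Hence

m_{i+1} ≤ 2^{h_{i+1}+1} + 2^{E_{i+1}}·2^{H_i+1} + 2^{h_{i+1}}m_i.

Dividing by 2^{H_{i+1}} and using (1), we obtain

m_{j+1} ≤ (h+1+4j)·2^{h−(1−ε/2)H}.

An aligned common subtree rooted below the top stage has at most 2^{h−H+1} nodes. One that is not aligned has at most h nodes. Since h − H = 2jh/(2j+1), the theorem follows. □

## 5 A Guarantee for Level-Regular Trees

In this section we show that Theorem 2 has the right form. A tree is *level-regular* if nodes of equal depth have equally many children. Its degrees and its alphabet are arbitrary.

**Theorem 3.** *Let j ≥ 0 and m ≥ 1 be integers, and let k ≥ (m log n + 1)^j. If T and T′ are level-regular n-node trees with T ≡_k T′, then*

mcs(T,T′) ≥ n^{1 − 1/(j+1) − 6/√m}.

*Proof.* The trees have equal level sizes and hence the same shape. Let N be their number of leaves. Let p be the largest fraction of the leaves of T covered by a common subtree that maps its root to both roots. Such a subtree covers at least the fraction p of every level, so mcs(T,T′) ≥ pn.

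Contract each maximal unary chain into one node, labeled by the string of its labels. This preserves p and the equality of the counts in Proposition 1. We may thus assume that the depth is h ≤ log N and that every node of depth t−1 has d_t ≥ 2 children.

*Samples.* A *walk* from a node moves to uniform children until it reaches a leaf. An *observation of rank 0* at u is the label of u. An *observation of rank r ≥ 1* at u consists of m independent samples of rank r−1 from u. A *sample of rank r* from v is the sequence of independent observations of rank r at the nodes of a walk from v, starting with v. Every sample from v reveals the label of v.

The walks in a sample of rank r from the root form a random map of a fixed shape. This shape has k_r leaves, where k_0 = 1 and k_r ≤ 1 + hmk_{r−1}, so k_r ≤ (mh+1)^r. The probability of each outcome is a count hom(P,·) divided by the number of all maps of the shape. By Proposition 1, the sample Y^r of rank r from the root has the same law in T and T′ for all r ≤ j.

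Let X = (X_0,…,X_h) and X′ be the main walks of the samples in T and T′. Let I_r = I(X′;Y^r) be the mutual information, and let I_{−1} = 0. We prove that

log p ≥ −(I_r − I_{r−1}) − 6(log N)/√m for 0 ≤ r ≤ j. (2)

The differences I_r − I_{r−1} sum to I_j ≤ log N. One of them is therefore at most (log N)/(j+1), and the theorem follows from (2).

For r = 0, take a uniformly random isomorphism of the two shapes. The nodes whose label path from the root is preserved form a common subtree. Its expected fraction of the leaves is

Σ_y Pr[Y^0 = y]² ≥ 2^{−H(Y^0)} = 2^{−I_0},

where H denotes entropy. From now on, let r ≥ 1.

*A random common subtree.* Let K_a be the law of a sample of rank r−1 from the node a. Let A_v be the average of K_a over the children a of v. Take v ∈ T and v′ ∈ T′ of depth t−1. For their children a and a′, put

w(a,a′) = Σ_y K_a(y) K_{a′}(y) / ( d_t · max{A_v(y), A_{v′}(y)} ),

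where 0/0 = 0. All row and column sums of w are at most 1. Also, w(a,a′) > 0 implies that a and a′ have equal labels. By the Birkhoff–von Neumann theorem, there is a random partial matching of the children that contains each pair (a,a′) with probability w(a,a′). We match the roots and draw such matchings independently, from the top down. Summing over pairs of root-to-leaf paths gives

p ≥ (1/N) Σ_{x,x′} Π_{t=1}^h w(x_t,x′_t). (3)

*Estimating the sum.* Draw Y = Y^r = (O_0,…,O_h) from its common law. Then draw X and X′ independently from their conditional laws given Y. Let y_t be the first of the m samples in O_t. The probability of a triple (x,x′,Y) is

(1/N) · Π_{t=1}^h K_{x_t}(y_t) · Γ · Pr[X′ = x′ | Y].

Here Γ is the conditional probability, given x, of the part of Y other than y_1,…,y_h. Expand (3) as a sum over y_1,…,y_h, and insert the sum of Γ, which is 1. Keeping only the triples of positive probability, we get

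p ≥ E[ (1/(N·Pr[X′|Y])) · Π_t K_{X′_t}(y_t) / max{A_{X_{t−1}}(y_t), A_{X′_{t−1}}(y_t)} ].

Let R_t be the conditional law of y_t given O_{<t} = (O_0,…,O_{t−1}). It is the same for both trees. Put

η_t = E| log( A_{X_{t−1}}(y_t)/R_t(y_t) ) |,

and define η′_t in the same way with X′. For positive A, A′ and R we have log max{A,A′} ≤ log A′ + |log(A/R)| + |log(A′/R)|. Jensen's inequality now gives

log p ≥ −I_r + Σ_t I(X′_t; y_t | X′_{t−1}) − Σ_t (η_t + η′_t). (4)

The middle sum equals I_{r−1}. Indeed, the chain rule gives I_{r−1} = Σ_t I(X′_t; Y^{r−1} | X′_{t−1}). Given X′_{t−1}, the observations before time t are independent of the rest. The remaining observations form a sample of rank r−1 from X′_t.

*The error terms.* Let δ_t = I(y_t; X_{t−1} | O_{<t}). It is the expected divergence of A_{X_{t−1}} from R_t. For laws A and R with divergence δ, Pinsker's inequality gives

E_A|log(A/R)| ≤ δ + 2(log e)·TV(A,R) ≤ δ + 2√δ.

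By concavity, η_t ≤ δ_t + 2√δ_t.

Delete the first observation from each of the m samples in O_{t−1}, and call the remainders τ_1,…,τ_m. Let Z consist of O_{<t−1} and the deleted observations, and let τ_{m+1} = y_t. Given X_{t−1}, the variables τ_1,…,τ_{m+1} are independent with law A_{X_{t−1}}, and they are independent of Z. Hence

I(τ_i; X_{t−1} | Z, τ_{<i}) = H(τ_i | Z, τ_{<i}) − H(τ_1 | X_{t−1})

is non-increasing in i. For i = m+1 it equals δ_t. By the chain rule,

mδ_t ≤ I(τ_1,…,τ_m; X_{t−1} | Z) ≤ I(O_{t−1}; X | O_{<t−1}).

Summing over t gives Σ_t δ_t ≤ (log N)/m. Since h ≤ log N, the Cauchy–Schwarz inequality yields Σ_t η_t ≤ 3(log N)/√m. The same bound holds for the η′_t, so (4) implies (2). □

**Corollary 1.** *Fix j ≥ 0, and let k = ω(log^j n) and k = o(log^{j+1} n). The minimum of mcs(T,T′) over complete binary n-node trees T ≡_k T′ on four letters lies between*

n^{j/(j+1)−o(1)} *and* n^{2j/(2j+1)+o(1)}.

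*Proof.* Use Theorem 3 with m → ∞ and Theorem 2 with ε → 0. □

*Example 2.* For level-regular trees, ⌈576 log n⌉ + 1 leaves guarantee a common subtree with n^{1/4} nodes, whereas o(log n) leaves guarantee only n^{o(1)}. Likewise, for small fixed ε, the number of leaves needed to guarantee n^{1−ε} nodes is (log n)^{Θ(1/ε)}.

## 6 Trees That Are Not Level-Regular

Theorem 3 does not extend to all trees. The reason is that a few nodes of large degree can cancel the counts contributed by the bulk of a tree.

**Theorem 4.** *There is a constant γ_0 such that, for all integers k ≥ 1 and γ ≥ γ_0, there are unlabeled trees T ≡_k T′ of depth two with n = Θ(γ^7 k^{69}) nodes and*

mcs(T,T′) = O(n/γ) = O(k^{10} n^{6/7}).

*In particular, γ = k gives k = Θ(n^{1/76}) and mcs(T,T′) = O(n^{75/76}).*

*Proof.* Let F = Σ_s F_s z^s be an integer polynomial divisible by (1−z)^{k+1}. If F_s > 0, give the root of T exactly F_s children that have s children each. If F_s < 0, give −F_s such children to the root of T′.

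The degrees of the children of the two roots then have equal power sums of orders 0,…,k. For P with at most k leaves, hom(P,·) is zero or a product of such sums. Hence T ≡_k T′. We construct a suitable F, writing ‖F‖ = Σ_s |F_s|(s+1) and ‖F‖_1 = Σ_s |F_s|.

*Integer multiples.* Let D = c_0k³ for a large integer constant c_0, so that 2^{D+1} > (D+2)^{(k+1)²}. By the pigeonhole principle, two subsets of {0,…,D} have equal power sums of orders 0,…,k. This gives a polynomial φ of degree at most D, with coefficients in {0,±1}, that is divisible by (1−z)^{k+1}. After division by a power of z, we have φ(0) ≠ 0.

Let ψ be the greatest common divisor of φ(z), φ(z²), …, φ(z^{D+1}). If ζ is a root of ψ, then ζ,…,ζ^{D+1} are roots of φ. Two of them coincide, so ζ^d = 1 for some d ≤ D. Hence ψ divides Π_{d≤D}(1−z^d)^D. This product is a constant multiple of (1−z)^K A(z), where K = D², and A has non-negative coefficients, degree at most D³, and A(1) = 1.

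*A real multiple.* Put

S_1 = γD³, S_2 = γS_1, W = γK⁴S_2, R = γDW².

For a polynomial f of degree less than K, let

Φ(f) = (f(S_1) − f(0))/S_1 − (f(S_2) − f(0))/S_2.

Markov's inequality on [0,W] states that max|f′| ≤ (2K²/W) max|f|. Applying it twice gives |Φ(f)| ≤ S_2(2K²/W)² max|f|. Since W ≥ 2K², it also shows that max|f| is at most twice the maximum of |f| over the integers in [0,W].

By the Hahn–Banach theorem, Φ(f) = Σ_{s=0}^W θ_s f(s) for a real polynomial θ with ‖θ‖_1 ≤ 8S_2K⁴/W² = 8/(γW). Therefore

ρ(z) = z^{S_1}/S_1 − z^{S_2}/S_2 − (1/S_1 − 1/S_2) − θ(z)

is divisible by (1−z)^K. It follows that RAρ is a multiple of ψ, of degree at most 2W.

*Rounding.* By Bézout's identity, RAρ = Σ_{d≤D+1} u_d(z)φ(z^d) for some real polynomials u_d. We reduce u_2,…,u_{D+1} modulo φ and adjust u_1. Then these have degree less than D, and every term of the sum has degree at most 2W.

Round the O(W) coefficients of all the u_d to integers, and let F be the resulting sum. It is an integer polynomial divisible by (1−z)^{k+1}, and ‖F − RAρ‖ = O(DW²) = O(R/γ). The constant term of ρ and the polynomial θ also contribute O(R/γ) to ‖RAρ‖. Thus

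F = (R/S_1) z^{S_1}A(z) − (R/S_2) z^{S_2}A(z) + Δ(z), with ‖Δ‖ = O(R/γ).

In particular, n = Θ(R) = Θ(γ^7k^{69}) when γ_0 is large.

*Common subtrees.* Call a child of the root of T *regular* if its degree lies in [S_1, S_1+D³]. Call a child of the root of T′ *regular* if its degree lies in [S_2, S_2+D³]. The other children and their descendants account for O(R/γ) nodes.

The tree T′ has O(R/S_2) regular children, and each can share at most 2S_1+1 nodes with a regular child of T. So a common subtree that maps its root to both roots has O(R/γ) nodes. Any other common subtree has at most 2W+1 = O(R/γ) nodes. □

## 7 Conclusion

We have measured what equal k-foliate profiles say about the similarity of two unordered trees. With a fixed number of leaves, and in particular for the bifoliate tree kernel, no combination of values of q guarantees more than a polylogarithmic common subtree. For level-regular trees, a polynomial guarantee begins at Θ(log n) leaves, and n^{1−ε} nodes take (log n)^{Θ(1/ε)} leaves. For general trees, polynomially many leaves can still leave a polynomial gap.

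Three questions remain open. For fixed k and binary trees, the exponent of log n lies between 1 and 2. In Corollary 1, the bounds 1/(j+1) and 1/(2j+1) on the loss in the exponent differ for j ≥ 1, by a factor less than two. Finally, we do not know whether polylogarithmically many leaves guarantee a common subtree of polynomial size in trees that are not level-regular.
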